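\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\grad}{\operatorname{grad}}

\title{A trichotomy for barrier-type variable metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Yan (Hessian informed mirror descent, arXiv:2106.13477) carried the global convergence proof for mirror descent over to variable metric methods whose metric is a Hessian. We ask how much of the Hessian structure is needed. We minimize a smooth convex function over $N$ copies of a compact convex set, defined by smooth constraints with independent active gradients. Every copy carries the same metric, which is smooth apart from weighted barrier terms normal to the boundary, of any order from the entropy to the logarithmic barrier. For normalized objectives and a fixed interior starting point, the gradient flow behaves in one of three ways. On a polytope with weights that are constant along each facet, it reaches accuracy $\eps$ in time $O((N/\eps)\log(2N/\eps))$. On a polytope with any other weights, it still minimizes the objective, but the worst-case time is at least $\exp(N^c)$ for large $N$. On a set that is not a polytope, it fails to minimize some strongly convex objective once $N$ is large. Within this class, a polynomial bound therefore holds exactly when the singular part of the metric is, to leading order, the Hessian of a mirror map. On polytopes we also treat the explicit variable metric method; there the lower bound is for small steps and a starting point at polynomial Bregman distance from the solution. We apply the results to exchange dynamics for mixtures and to squared slack variables.
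\end{abstract}

\section{Introduction}

Our subject is the constrained problem
\begin{equation}\label{prob}
\min_{u\in\Omega^N} f(u),\qquad \Omega=\{z\in\RR^d:\ \varphi_j(z)\ge0,\ j=1,\dots,m\},
\end{equation}
where $u=(u_1,\dots,u_N)$ and $f$ is convex and smooth, that is, $C^\infty$ up to the boundary. One may think of the block $u_i$ as the state in one cell of a mesh, with $\Omega=[-1,1]$ for a Cahn--Hilliard model or a simplex for a mixture. The set $\Omega$ is fixed and $N$ is large.

We assume throughout that $\Omega$ is compact with nonempty interior, that the $\varphi_j$ are smooth and concave, and that each face $F_j=\Omega\cap\{\varphi_j=0\}$ is nonempty. We also assume that the gradients of the active constraints are linearly independent at every point. If $\Omega$ is a polytope, the $\varphi_j$ are taken to be affine.

Mirror descent \cite{NY} with a convex mirror map $\Phi$ discretizes the flow $\nabla^2\Phi(u)\dot u=-\nabla f(u)$. This flow satisfies, for every feasible $v$,
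\begin{equation}\label{mdrate}
f(u(T))-f(v)\le \frac{D_\Phi(v,u(0))}{T},\qquad D_\Phi(v,u)=\Phi(v)-\Phi(u)-\nabla\Phi(u)^\top(v-u).
\end{equation}
Building on Ying \cite{Ying}, Wang and Yan \cite{WY} compose $\Phi$ of two parts: one carries second order information on $f$, and the other is an entropy that enforces the bounds. They observe that the variable metric method discretizes the same flow, and they adapt the proof of \eqref{mdrate} to it. However, a metric that comes from a physical mobility, a change of variables or a quasi-Newton update is seldom a Hessian. This raises the question of which variable metrics share the global behavior of mirror descent.

We answer it for metrics of the form
\begin{equation}\label{metric}
G(z)=B(z)+\sum_{j=1}^m a_j(z)\,\frac{\nabla\varphi_j(z)\nabla\varphi_j(z)^\top}{\varphi_j(z)^\gamma},\qquad 1\le\gamma\le2 .
\end{equation}
The symmetric matrix $B$ and the weights $a_j>0$ are arbitrary smooth functions on $\Omega$, subject only to $G\succeq\mu I$ in the interior for some $\mu>0$. Define $\theta$ by $\theta''(s)=s^{-\gamma}$ and $\theta(1)=\theta'(1)=0$. If $\Omega$ is a polytope and $B$ and the $a_j$ are constant, then $G$ is the Hessian of $\frac12z^\top Bz+\sum_ja_j\theta(\varphi_j(z))$. The values $\gamma=1,\frac32,2$ correspond to the Kullback--Leibler, Hellinger and reverse Kullback--Leibler divergences used in \cite{Ying}. The gradient flow of \eqref{metric} and the variable metric method are
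\begin{align}
\dot u_i&=-G(u_i)^{-1}\nabla_if(u),\label{flow}\\
u_i^{k+1}&=u_i^k-\eta\, G(u_i^k)^{-1}\nabla_if(u^k),\qquad i=1,\dots,N,\label{euler}
\end{align}
where $\nabla_i$ is the gradient with respect to $u_i$.

Fix any interior point $\bar z$ of $\Omega$, and start \eqref{flow} at $\bar u=(\bar z,\dots,\bar z)$. Call $f$ \emph{normalized} if $|\nabla f|\le1$ and $\|\nabla^2f\|\le1$ on $\Omega^N$. The worst-case time to accuracy $\eps$ is
\[
T_N(\eps)=\sup_f\ \inf\{t\ge0:\ f(u(t))-\min f\le\eps\},
\]
with the supremum over all normalized smooth convex $f$. We prove that there are three cases.
\begin{itemize}
\item[(I)] $\Omega$ is a polytope and each $a_j$ is constant on $F_j$. Then $T_N(\eps)\le C\frac N\eps\log\frac{2N}\eps$ for $0<\eps\le1$.
\item[(II)] $\Omega$ is a polytope and some $a_j$ is not constant on $F_j$. Then $f(u(t))\to\min f$ for every smooth convex $f$, but $T_N(1)\ge\exp(N^c)$ for all large $N$.
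\item[(III)] $\Omega$ is not a polytope. Then $T_N(1)=\infty$ for all large $N$.
\end{itemize}
Here and below, $c$ and $C$ are positive constants that depend only on $\Omega$, the data in \eqref{metric} and $\bar z$, unless stated otherwise. Thus the bounded part of the metric need not be a Hessian at all. In contrast, an arbitrarily small variation of one weight along its facet destroys every polynomial bound, and on a curved set no choice of $B$ and $a_j$ even gives convergence.

Earlier work describes when a flow is a mirror flow, or when the usual proof applies. Alvarez, Bolte and Brahic \cite{ABB} characterize Hessian metrics as those for which the vector fields $u\mapsto u-v$ are gradients. Li, Wang, Lee and Arora \cite{LWLA} show that commuting parametrizations give mirror flows. Scalar multiples of Hessian metrics reduce to mirror flows by a change of time \cite{KWR,VMRV}. Gunasekar, Woodworth and Srebro \cite{GWS} extend mirror descent to general metrics, and prove convergence for smooth strongly convex $f$ when the metric is bounded above and below. The latter condition excludes \eqref{metric}. For Hessian metrics, Bomze et al.\ \cite{BMSS} analyze the explicit method and obtain rates for quadratic objectives.

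On the negative side, Bregman methods can stall when started close to a spurious stationary point \cite{CLS}, and their iterates need not converge \cite{BP}. Both phenomena are compatible with \eqref{mdrate}, whereas (II) and (III) rule out any such bound. Exponentially slow passages along chains of saddle points are known for nonconvex objectives \cite{Du,LWCC}. Our proof of (II) combines this idea with a second difference variant of Nesterov's quadratic chain \cite{Nes}. Our proof of (III) uses a spiral of the kind found in \cite{PdM,AMA}, and averages the growth rates normal to the boundary as in permanence theory \cite{HS}. The difficulty in both proofs is to produce these effects with a convex objective, for a metric that is given in advance.

The results are arranged as follows.
\begin{itemize}
\item Section~\ref{sec:flow} proves the classification for the flow \eqref{flow}. It also shows that case (I) consists of the metrics that are close to a Hessian, in the sense of \eqref{close} below.
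\item Section~\ref{sec:disc} treats the method \eqref{euler} on polytopes. In case (I) a small constant stepsize preserves the bounds and the rate, even if a bounded part of the metric is changed at every step. In case (II) the method with small steps can need exponentially many iterations on a quadratic that mirror descent solves in polynomially many.
\item Section~\ref{sec:app} gives two applications, and Section~\ref{sec:end} closes with some open questions.
\end{itemize}

\section{Convergence of the continuous flow (\ref{flow})}\label{sec:flow}

We measure closeness to a face by the dual variable
\[
H(s)=-\theta'(s)=\int_s^1r^{-\gamma}\,\rd r ,
\]
and call $H(\varphi_j(u_i))$ the \emph{depth} of constraint $j$ in block $i$. The function $H$ is convex and decreasing. Since $1\le\gamma\le2$,
\begin{equation}\label{H}
H(0+)=\infty,\qquad H(s)\le 1/s\quad(s>0),\qquad 0\le\theta(s)\le\log(1/s)\quad(0<s\le1).
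\end{equation}
The first lemma shows that the depth changes at a rate given by a Lagrange multiplier.

\begin{lemma}\label{lem:bd}
\emph{(a)} For every $z\in\Omega$ and $g\in\RR^d$, the linear system
\begin{equation}\label{kkt}
Bv=-g+\sum_j\lambda_j\nabla\varphi_j,\qquad \nabla\varphi_j^\top v=-\varphi_j^\gamma\lambda_j/a_j\quad(j=1,\dots,m)
\end{equation}
has a unique solution, and the matrix taking $g$ to $(v,\lambda)$ is Lipschitz on $\Omega$. Write $v=-M(z)g$. Then $M=G^{-1}$ in the interior. A solution of \eqref{flow} that starts in the interior stays there for all $t\ge0$. If $\lambda_{ij}$ denotes the multiplier for $z=u_i$ and $g=\nabla_if(u)$, then
\begin{equation}\label{depth}
\frac{\rd}{\rd t}H(\varphi_j(u_i))=\frac{\lambda_{ij}}{a_j(u_i)} .
\end{equation}

\emph{(b)} Suppose that only $\varphi_1$ vanishes at $z^0\in\Omega$. Let $\xi=\varphi_1$, and let $w$ be an affine map into $\RR^{d-1}$ such that $w(z^0)=0$ and $(w,\xi)$ are coordinates near $z^0$. Put $b(w)=1/a_1(w,0)$. There is a smooth positive definite matrix $A(w)$ such that, for $u_i$ in a fixed neighborhood of $z^0$,
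\begin{align}
\dot w_i&=-A(w_i)\,\partial_{w_i}f+O(\xi_i|\nabla_if|),\label{loc1}\\
\lambda_{i1}/a_1(u_i)&=b(w_i)\,\partial_{\xi_i}f+O(|\partial_{w_i}f|+\xi_i|\nabla_if|),\label{loc2}\\
|\partial_{w_i}f|^2+\xi_i^2|\partial_{\xi_i}f|^2&\le C\,\nabla_if^\top M(u_i)\nabla_if .\label{loc3}
\end{align}
\end{lemma}

\begin{proof}
(a) In the interior, eliminating $\lambda$ gives $Gv=-g$. At a boundary point $z$, let $\widetilde G$ be \eqref{metric} without the terms of the constraints that are active at $z$. If $v$ is orthogonal to the active gradients, then $v^\top\widetilde G(z)v\ge\mu|v|^2$. To see this, approximate $z$ by interior points, and $v$ by vectors orthogonal to the same gradients at those points. Linear independence makes this possible.

A solution of \eqref{kkt} with $g=0$ has $v$ orthogonal to the active gradients and $v^\top\widetilde Gv=0$. Hence $v=0$, and then $\lambda=0$. The matrix of the system is thus invertible and Lipschitz on the compact set $\Omega$, so its inverse is Lipschitz. The second equation in \eqref{kkt} gives \eqref{depth}. Its right side is bounded and $H(0+)=\infty$, so the boundary is not reached in finite time.

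(b) Write $\nabla_if=Dw^\top\partial_{w_i}f+\partial_{\xi_i}f\,\nabla\varphi_1$. At $\xi=0$, the solution of \eqref{kkt} for $g=\nabla\varphi_1$ has $v=0$ and $\lambda_1=1$. Also, at $\xi=0$ the matrix $A=Dw\,M\,Dw^\top$ is the inverse of the restriction of $\widetilde G$ to the tangent space, written in the coordinates $w$. This proves \eqref{loc1} and \eqref{loc2} at $\xi=0$, and Lipschitz continuity gives them for $\xi>0$. Finally, $G\preceq C(|\rd w|^2+\xi^{-2}\rd\xi^2)$, and inverting this inequality gives \eqref{loc3}.
\end{proof}

\subsection{Metrics close to a Hessian}

The next theorem does not use the form \eqref{metric}. The error in the proof of \eqref{mdrate} is paid for by the decrease of the logarithm of the objective gap.

\begin{theorem}[Sublinear convergence]\label{thm:close}
Let $\mathcal C$ be an open convex set of diameter $R<\infty$, and let $f\in C^1(\mathcal C)$ and $\Phi\in C^2(\mathcal C)$ be convex. Let the locally Lipschitz curve $u(t)\in\mathcal C$ solve $\mathsf G(t)\dot u=-\nabla f(u)$ almost everywhere, where the positive definite matrices $\mathsf G=\mathsf G(t)$ satisfy
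\begin{equation}\label{close}
|(\mathsf G-\nabla^2\Phi(u))p|^2\le L\,p^\top\mathsf Gp\qquad\text{for all }p .
\end{equation}
If $v\in\mathcal C$ and $f(u(T))-f(v)\ge\eps>0$, then
\[
\eps T\le 2D_\Phi(v,u(0))+LR^2\log\frac{f(u(0))-f(v)}{\eps}.
\]
\end{theorem}

\begin{proof}
Let $e(t)=f(u(t))-f(v)$. Then $\dot e=-\dot u^\top\mathsf G\dot u$, so $e\ge\eps$ on $[0,T]$. By \eqref{close}, convexity and Young's inequality,
\[
\frac{\rd}{\rd t}D_\Phi(v,u)=(\nabla^2\Phi(u)\dot u)^\top(u-v)
\le-\nabla f(u)^\top(u-v)+R\sqrt{-L\dot e}
\le-\frac e2-\frac{LR^2}2\,\frac{\dot e}e .
\]
Integrate over $[0,T]$ and use $D_\Phi\ge0$.
\end{proof}

\begin{remark}
Condition \eqref{close} holds when $0\preceq\mathsf G(t)-\nabla^2\Phi\preceq LI$. Linear equality constraints are covered by working in the feasible affine subspace. So in the flow of \cite{WY}, the quadratic part of the mirror map may be replaced by any bounded, time dependent, positive semidefinite matrix.
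\end{remark}

\begin{proposition}\label{prop:I}
In case \emph{(I)}, $T_N(\eps)\le C\frac N\eps\log\frac{2N}\eps$ for $0<\eps\le1$.
\end{proposition}

\begin{proof}
Let $\bar a_j$ be the value of $a_j$ on $F_j$, and set
\begin{equation}\label{Phi}
\Phi(u)=\sum_{i,j}\bar a_j\,\theta(\varphi_j(u_i)).
\end{equation}
Writing $z\in\Omega$ as a convex combination of vertices shows that $\operatorname{dist}(z,F_j)\le C\varphi_j(z)$. Hence $|a_j-\bar a_j|\le C\varphi_j$. For $\mathsf G=\diag(G(u_i))$ we obtain
\begin{equation}\label{closeI}
|(\mathsf G-\nabla^2\Phi)p|^2\le C|p|^2+C\sum_{i,j}\varphi_j(u_i)^{2-2\gamma}(\nabla\varphi_j^\top p_i)^2\le C\,p^\top\mathsf Gp .
\end{equation}
The last step uses $\varphi_j^{2-2\gamma}\le C\varphi_j^{-\gamma}$, the boundedness of $B$, and $\mathsf G\succeq\mu I$.

Let $u^*$ be a minimizer, and put $v=(1-s)u^*+s\bar u$ with $s=c\eps/\sqrt N$. The diameter of $\Omega^N$ is $C\sqrt N$, so $f(v)\le f(u^*)+\eps/2$ if $c$ is small. Since $\varphi_j(v_i)\ge s\varphi_j(\bar z)$, \eqref{H} gives
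\begin{equation}\label{D0}
D_\Phi(v,\bar u)\le CN\log(2N/\eps).
\end{equation}
Now apply Theorem~\ref{thm:close} with $\eps/2$ in place of $\eps$.
\end{proof}

For large $N$ this bound is sharp up to the logarithm. Take an interior point $z'\ne\bar z$ and $f=2\eps\sum_i|u_i-z'|^2/(N|\bar z-z'|^2)$. Then $f$ starts at $2\eps$ and decreases at a rate of at most $C\eps^2/N$.

\subsection{Variable weights on a polytope}

On a polytope the flow always finds the minimum. The argument is of a type familiar from affine scaling methods; see \cite{TBS}. We use the inequality
\begin{equation}\label{coco}
|\nabla f(u)-\nabla f(u')|^2\le\sup\|\nabla^2f\|\;(\nabla f(u)-\nabla f(u'))^\top(u-u'),
\end{equation}
which holds because the mean of $\nabla^2f$ over the segment $[u,u']$ is positive semidefinite.

\begin{theorem}[Convergence on polytopes]\label{thm:conv}
Let $\Omega$ be a polytope and let $f$ be smooth and convex. Every interior solution of \eqref{flow} satisfies $f(u(t))\to\min f$.
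\end{theorem}

\begin{proof}
The dissipation $-\frac{\rd}{\rd t}f(u)=\sum_i\nabla_if^\top M(u_i)\nabla_if$ is integrable and Lipschitz in time, so it tends to zero. By \eqref{kkt}, every limit point satisfies
\[
\nabla_if=\sum_j\lambda_{ij}\nabla\varphi_j,\qquad \lambda_{ij}\varphi_j(u_i)=0 .
\]
If two limit points have the same active constraints, both gradients are orthogonal to their difference. By \eqref{coco} the gradients agree, and so do the multipliers. The continuous function $\lambda$ therefore takes finitely many values on the limit set. That set is connected, so $\lambda$ is constant on it and $\lambda_{ij}(t)$ converges. A negative limit would send the depth to $-\infty$ by \eqref{depth}, which is impossible since $\varphi_j$ is bounded. Hence all limit points satisfy the optimality conditions.
\end{proof}

The time needed is another matter. By \eqref{depth}, a block gains depth quickly where $a_j$ is small and loses it slowly where $a_j$ is large. We build a chain of blocks in which each one gains depth at the fast rate while its predecessor loses depth at the slow rate.

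\begin{theorem}[Exponential time]\label{thm:exp}
Let $\Omega$ be a polytope and suppose that $a_1$ is not constant on $F_1$. There is $q>1$ such that, for every large $N$, there are a quadratic $f$ and an interior point $u^0\in\Omega^N$ with the following properties.
\begin{itemize}
\item $cI\preceq\nabla^2f\preceq CN^6I$, and $f$ attains its minimum $0$ at an interior point $u^*$.
\item $D_\Phi(u^*,u^0)\le N^C$ for $\Phi(u)=\sum_{i,j}\theta(\varphi_j(u_i))$.
\item The solution of \eqref{flow} from $u^0$ satisfies $f(u(t))\ge0.4$ for $t<q^{N-1}$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the objective.} Choose $z^0$ in the relative interior of $F_1$ where the tangential gradient of $a_1$ is nonzero. Use the coordinates of Lemma~\ref{lem:bd}(b), which are now affine, chosen so that $w(\bar z)=0$. After rescaling $w$, the lemma applies on a cylinder $Z=\{|w|\le4,\ 0\le\xi\le\xi_0\}\subset\Omega$ that meets no other facet, and there are a unit vector $e$ and constants $\kappa_0,\kappa_1$ with
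\[
b(0)>\kappa_0>\kappa_1>b(\beta e)\qquad\text{for all }\beta\in[0.99,1].
\]
Let $q=\kappa_0/\kappa_1$. For $1\le i\le N$ put
\[
x_i=N^3\xi_i,\quad \ell_i=x_i-2x_{i+1}+x_{i+2},\quad \beta_i=1-\frac{i^2}{100N^2},\quad r_i=\ell_i-\beta_i,\quad y_i=w_i-\ell_{i-1}e,
\]
with $x_{N+1}=x_{N+2}=0$ and $\ell_0=r_0=r_{-1}=0$. Define
\[
f=\frac12\sum_{i=1}^Nr_i^2+\frac12\sum_{i=1}^N|y_i|^2 .
\]
With $p_i=r_i-2r_{i-1}+r_{i-2}$ we have
\begin{gather}
\partial_{w_i}f=y_i,\qquad \partial_{\xi_i}f=N^3\big(p_i+O(\max_j|y_j|)\big),\label{partials}\\
x_i=\sum_{j\ge i}(j-i+1)\ell_j,\qquad r_j=\sum_{i\le j}(j-i+1)p_i.\label{invert}
\end{gather}
By \eqref{invert}, $|\xi|\le|\ell|$, and the bounds on $\nabla^2f$ follow. The minimizer has $r=0$ and $y=0$. Its blocks lie in $Z$, with $0.99N^{-3}\le\xi_i\le1/N$. In particular $|\nabla f|\le CN^7$ on $\Omega^N$.

Let $u^0$ have $w_i=0$ and $H(\xi_i)=N^{50}$ for all $i$. Then \eqref{H} gives $x_i(0)\le N^{-47}$ and $D_\Phi(u^*,u^0)\le CN^{51}$.

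For $0\le k\le N-1$, let $S_k$ be the point with $y=0$, $\ell_i=\beta_i$ for $i\le k$, and $\ell_i=0$ for $i>k$. There $f$ equals $E_k=\frac12\sum_{i>k}\beta_i^2$, we have $w_i=0$ for $i\ge k+2$, and
\begin{equation}\label{pS}
p_{k+1}=-\beta_{k+1},\qquad p_{k+2}=2\beta_{k+1}-\beta_{k+2}\ge\beta_{k+2},\qquad p_i=\frac1{50N^2}\quad(i\ge k+3),
\end{equation}
whenever the index is at most $N$. For $k\ge1$ we also have $w_{k+1}=\beta_ke$.

\emph{Step 2: calm times.} Put $\delta=N^{-10}$ and $h_i=\lambda_{i1}/a_1(u_i)$. Let $t_k$ be the first time at which $x_i\ge\delta$ for some $i\ge k$, so that $t_1\le\dots\le t_N$. Before $t_N$ we have $\ell_N=x_N<\delta$, and hence $f\ge0.4$. It suffices to prove $t_N\ge q^{N-1}$, and we may assume $t_N<\infty$.

Call a time \emph{calm} if $\sum_i\nabla_if^\top M(u_i)\nabla_if\le\delta^4$. The time integral of this sum is at most $2f(u^0)\le2N$. So the remaining times have measure at most $2N^{41}$, and $|h_i|\le CN^7$ at all times. If $x_i(t_k)\ge\delta$, then the depth of block $i$ has dropped from $N^{50}$ to at most $N^{13}$. By \eqref{depth},
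\begin{equation}\label{book}
x_i(t_k)\ge\delta\quad\Longrightarrow\quad\int_{\{t<t_k,\ t\text{ calm}\}}h_i\,\rd t\le-N^{49}.
\end{equation}

Say that a calm time has \emph{type} $l$ if $x_i\le\delta$ for $i>l$, and every $\ell_i$ and $w_i$ is within $N^{-7}$ of its value at $S_l$. At such a time $f=E_l+O(N^{-6})$. For $i>l$, \eqref{loc2} and \eqref{partials} show that $N^{-3}h_i$ is within $O(N^{-7})$ of the value of $b(w_i)p_i$ at $S_l$. Thus \eqref{pS} gives, at times of type $l$,
\begin{equation}\label{rates}
h_i\ge0\quad(i\ge l+2),\qquad h_{l+2}\ge\kappa_0\beta_{l+2}N^3,\qquad
h_{l+1}\ge\begin{cases}-\kappa_1\beta_{l+1}N^3,&l\ge1,\\-CN^3,&l=0.\end{cases}
\end{equation}

\emph{Step 3: a calm time $t<t_{k+1}$ with $f\le E_k+0.6$ has type $k$ or, if $k\ge1$, type $k-1$.} For $i>k$ we have $x_i<\delta$, so $|\ell_i|\le2\delta$. The bound on $f$ then gives
\begin{equation}\label{budget}
\sum_{i\le k}r_i^2+\sum_i|y_i|^2\le1.3 .
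\end{equation}
Hence $|\ell_i|\le2.2$, $|w_i|\le4$ and $\xi_i\le3/N$ for all $i$, and all blocks lie in $Z$. By \eqref{loc3} and \eqref{partials}, $|y_i|\le C\delta^2$, and for each $i$
\begin{equation}\label{alt}
x_i\le\delta\qquad\text{or}\qquad|p_i|\le C\delta .
\end{equation}
Let $i<k$ and $n=k-i+1\ge2$. By \eqref{invert}, \eqref{budget} and the Cauchy--Schwarz inequality,
\[
x_i\ge0.99\sum_{j=1}^nj-\Big(1.3\sum_{j=1}^nj^2\Big)^{1/2}-2N^2\delta\ge0.1,
\]
because $(\sum j)^2/\sum j^2=3n(n+1)/(4n+2)\ge1.8$. So the second alternative in \eqref{alt} holds for all $i<k$, and \eqref{invert} gives $r_j=O(N^{-8})$ for $j<k$. If $k=0$, the time has type $0$. If $k\ge1$ and $|p_k|\le C\delta$, then $r_k=O(N^{-8})$ and it has type $k$. Otherwise $x_k\le\delta$, so $|\ell_k|\le2\delta$ and it has type $k-1$.

\emph{Step 4: induction.} Let $\tau_k$ be the measure of the times of type $k$ before $t_{k+1}$. We show, for $k=0,\dots,N-1$, that every calm time before $t_{k+1}$ has a type at most $k$, and that $\tau_k\ge q^k$.

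Since $f(u^0)\le E_0+0.6$, all calm times before $t_1$ have type $0$. By \eqref{book} and \eqref{rates}, the block that reaches $\delta$ at time $t_1$ is the first one, and $CN^3\tau_0\ge N^{49}$. Thus $\tau_0\ge1$.

Let $k\ge1$. As $\tau_{k-1}>0$ and $f$ decreases, we have $f\le E_{k-1}+O(N^{-6})\le E_k+0.6$ from time $t_k$ on. By Step 3, the calm times in $[t_k,t_{k+1})$ have type $k-1$ or $k$. At time $t_{k+1}$, some block $i\ge k+1$ has $x_i\ge\delta$. By \eqref{book} and \eqref{rates} it must be block $k+1$, and
\[
\beta_{k+1}N^3(\kappa_0\tau_{k-1}-\kappa_1\tau_k)\le0 .
\]
Hence $\tau_k\ge q\tau_{k-1}$. Finally, $t_N\ge\tau_{N-1}\ge q^{N-1}$.
\end{proof}

\subsection{Curved constraints}

On a curved boundary the multipliers can vary along a connected set of stationary points, so the proof of Theorem~\ref{thm:conv} breaks down. We will construct an objective near such a set, and then extend it by a standard gluing argument; compare \cite{Gh}.

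\begin{lemma}\label{lem:ext}
Let $g$ be smooth near a compact set $\Gamma\subset\RR^n$. Suppose that $\nabla^2g\succ0$ on $\Gamma$ and that $D_g(u',u)>0$ for all distinct $u,u'\in\Gamma$. Then some smooth strongly convex function on $\RR^n$ agrees with $g$ near $\Gamma$.
\end{lemma}

\begin{proof}
There are $\kappa>0$ and a compact neighborhood $U$ of $\Gamma$ such that $D_g(u',u)\ge\kappa|u'-u|^2$ on $U\times U$. This follows from Taylor's formula near the diagonal and from compactness away from it. The function
\[
x\mapsto\max_{u\in U}\big\{g(u)+\nabla g(u)^\top(x-u)+\kappa|x-u|^2\big\}
\]
is $2\kappa$-strongly convex and equals $g$ on $U$. Let $g_\delta$ be its mollification, and let $\chi$ be a smooth cutoff that equals $1$ near $\Gamma$ and is supported in the interior of $U$. Since $g_\delta\to g$ in $C^2$ on the support of $\chi$, the function $g_\delta+\chi(g-g_\delta)$ is $\kappa$-strongly convex for small $\delta$.
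\end{proof}

In the next proof the blocks form a ring, around which a pulse travels along the boundary. The few blocks near the pulse are pulled inward, which makes the objective convex. All other blocks are pressed weakly against the boundary, so that each block gains depth over a full turn.

\begin{theorem}[Failure of convergence]\label{thm:curved}
Suppose that $\Omega$ is not a polytope. For every large $N$ there are a smooth strongly convex $f$ and a nonempty open set of interior points of $\Omega^N$ from which the solution of \eqref{flow} satisfies $f(u(t))\to0>\min_{\Omega^N}f$.
\end{theorem}

\begin{proof}
\emph{Step 1: a curved arc.} By linear independence, each $F_j$ is a compact manifold with corners, and the points where only $\varphi_j$ vanishes are dense in it. Suppose that $\nabla^2\varphi_j$ vanished on the tangent space at all such points, for every $j$. Then the unit normal would be locally constant on each $F_j$. Finitely many supporting hyperplanes would cover the boundary, and $\Omega$ would be a polytope.

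So we may assume that only $\varphi_1$ vanishes at $z^0$, and that $\nabla^2\varphi_1(z^0)$ is negative in some tangent direction. In the coordinates of Lemma~\ref{lem:bd}(b), let $z(r)$ be the curve $(w,\xi)=(re,0)$ with this direction. Differentiating $\varphi_1(z(r))=0$ gives $\nabla\varphi_1^\top z_r=0$ and $\nabla\varphi_1^\top z_{rr}=-z_r^\top\nabla^2\varphi_1z_r$. For some $r_0>0$ and all $|r|,|r'|\le r_0$ we therefore have $z_r^\top\nabla^2\varphi_1z_r<0$ and
\begin{equation}\label{arc}
c(r-r')^2\le\nabla\varphi_1(z(r))^\top(z(r')-z(r))\le C(r-r')^2 .
\end{equation}

\emph{Step 2: the pulse.} Let $\zeta$ be smooth and even, positive on $(-2,2)$ and zero elsewhere, with $\zeta'<0$ on $(0,2)$ and $\zeta(0)\le r_0/2$. For $\vartheta\in\RR/N\mathbb Z$ put $r_i(\vartheta)=\zeta(\vartheta-i)$, where differences are taken in $[-N/2,N/2]$. The map $\vartheta\mapsto r(\vartheta)$ is injective, because two consecutive positive entries determine $\vartheta$. The vectors $r$ and $\rd r/\rd\vartheta$ are independent, because the first is nonzero and nonnegative while the second has entries of both signs. Hence
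\[
\Gamma=\big\{(z(r_i(\vartheta)))_{i=1}^N\big\},\qquad \Sigma=\big\{(z(\varrho\, r_i(\vartheta)))_{i=1}^N:\ |\varrho-1|\text{ small}\big\}
\]
are an embedded closed curve and an embedded annulus containing it. They lie in the manifold $\{\xi_1=\dots=\xi_N=0\}$, to which we give the Riemannian metric $\diag(A(w_i)^{-1})$.

Let $P$ be a smooth function with $-1\le P\le\alpha$, equal to $-1$ on $[-5,5]$ and to $\alpha>0$ outside $(-6,6)$. Define $p_i=P(\vartheta-i)$ on $\Gamma$. We claim that, for a small $\alpha$ independent of $N$,
\begin{equation}\label{support}
-\sum_ip_i(u)\,\nabla\varphi_1(u_i)^\top(u_i'-u_i)>0\qquad\text{for all distinct }u,u'\in\Gamma .
\end{equation}
Let $\vartheta$ and $\vartheta'$ be the parameters of $u$ and $u'$. If $|\vartheta-\vartheta'|\le3$, every block with $u_i\ne u_i'$ has $p_i(u)=-1$, and \eqref{arc} applies. Otherwise, the index nearest to $\vartheta$ contributes at least $c\,\zeta(1/2)^2$. The indices with $p_i(u)>0$ have $r_i(\vartheta)=0$, and at most four of them have $r_i(\vartheta')\neq0$. Together they contribute at least $-4C\alpha\zeta(0)^2$. This proves \eqref{support}.

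By cyclic symmetry, every unit interval in $\vartheta$ has the same length $l_0$ in $\Gamma$. With $s$ denoting arclength, we get for large $N$
\begin{equation}\label{mean}
\int_\Gamma b(w_i)p_i\,\rd s\ge l_0\big((N-12)\,\alpha\min b-12\max b\big)>0 ,
\end{equation}
where the extrema are taken over the arc. Fix such an $N$; from now on constants may depend on it. By \eqref{mean}, on $\Gamma$ we can write
\begin{equation}\label{split}
b(w_i)p_i=\bar p_i+R_i'(s),\qquad \bar p_i>0\text{ constant},\quad R_i\ge0\text{ smooth and periodic}.
\end{equation}

\emph{Step 3: the objective.} On $\Sigma$ near $\Gamma$, use as coordinates the signed distance $\rho$ to $\Gamma$ and the arclength $s$ of the nearest point of $\Gamma$. Extend them to all $w=(w_1,\dots,w_N)$ near $\Gamma$ by nearest point projection onto $\Sigma$, and regard $p_i$ as a function of $s$. Let $\sigma(w)$ be the distance to $\Sigma$. The covectors $\rd\rho$ and $\rd s$ are orthonormal on $\Gamma$, and both vanish on $\grad\sigma$ wherever $\sigma>0$.

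Lift $s$ to the real line, and put
\[
\omega(s)=e^{-\sqrt s},\qquad y=s^3(\rho-1/s).
\]
For large $s_1$ the spiral strip $\{s\ge s_1,\ |y|\le2\}$ does not overlap itself, since it has width $4s^{-3}$ and its turns are at least $cs^{-2}$ apart. On this strip let
\[
\psi=\chi_1(s)\,\chi_2(y)\Big(\int_s^\infty\omega+\frac{\omega(s)\,y^2}{2s^3}\Big),
\]
and let $\psi=0$ elsewhere. Here $\chi_1$ is a smooth cutoff that vanishes near $s_1$ and equals $1$ for $s\ge s_1+1$. The cutoff $\chi_2$ equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Each derivative of $\psi$ is bounded by $\omega(s)$ times a power of $s$, and $s\sim1/\rho$ on the strip. So $\psi$ is smooth and vanishes to infinite order at $\rho=0$. For $s\ge s_1+1$ and $|y|\le1$,
\begin{equation}\label{dpsi}
\partial_\rho\psi=\omega y,\qquad\partial_s\psi=-\omega\,(1+O(s^{-2})).
\end{equation}

Near $\Gamma$ in $\RR^{dN}$, define
\[
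g=\sum_ip_i\xi_i+K|\xi|^2+K\sigma^2+\psi .
\]
On $\Gamma$ we have $g=0$ and $\nabla_ig=p_i\nabla\varphi_1(u_i)$. So \eqref{support} says that $D_g(u',u)>0$ for distinct points of $\Gamma$.

At a point of $\Gamma$, the Hessian of $|\xi|^2+\sigma^2$ is positive semidefinite, and its kernel is the tangent plane of $\Sigma$. For $v\neq0$ in this plane, the Hessian of the other terms equals $\sum_ip_i\,v_i^\top\nabla^2\varphi_1(u_i)v_i$. This is positive, because each $v_i$ is tangent to the arc and vanishes unless $p_i=-1$. By compactness, $\nabla^2g\succ0$ on $\Gamma$ for large $K$. Let $f$ be the extension given by Lemma~\ref{lem:ext}. It is strongly convex and vanishes on $\Gamma\subset\Omega^N$, so $\min_{\Omega^N}f<0$.

\emph{Step 4: a trapping region.} Let
\[
Y_i=H(\xi_i)-\frac{R_i(s)+s^{1/4}}{\omega(s)},\qquad
\mathcal T=\big\{s>s_0,\ |y|<1,\ \sigma<1/s,\ \xi_i>0\text{ and }Y_i>0\text{ for all }i\big\}.
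\]
For large $s_0$, this is a nonempty open set on which $f=g$. Below, $o(\cdot)$ refers to $s\to\infty$, uniformly for $|y|\le1$, $\sigma\le1/s$ and $Y_i\ge0$. By \eqref{H} we have $\xi_i\le s^{-1/4}\omega$. So \eqref{loc1} becomes
\[
\dot w=-\grad(K\sigma^2+\psi)+o(\omega).
\]
With \eqref{dpsi}, this gives $\dot s=\omega(1+o(1))$ and $\dot\rho=\omega(-y+o(1))$. Consequently,
\[
\dot y=s^3\omega\,(-y+o(1)),\qquad \frac{\rd}{\rd t}\Big(\sigma-\frac1s\Big)=-2K\sigma+o(\omega)\quad\text{if }\sigma>0 .
\]
By \eqref{depth}, \eqref{loc2} and \eqref{split}, the depth $H(\xi_i)$ has derivative $\bar p_i+R_i'(s)+o(1)$. Therefore
\[
\dot Y_i=\bar p_i+R_i'+o(1)-\frac{\dot s}{\omega}\Big(R_i'+\frac{s^{-3/4}}4+\frac{R_i+s^{1/4}}{2\sqrt s}\Big)=\bar p_i+o(1).
\]
For large $s_0$, the flow thus points strictly into $\mathcal T$ where $s=s_0$, $|y|=1$, $\sigma=1/s$ or $Y_i=0$. Neither $\xi_i=0$ nor $s=\infty$ is reached in finite time. So a solution that starts in $\mathcal T$ stays there. Since $\dot s\ge\omega(s)/2$, we have $s\to\infty$. The solution approaches $\Gamma$, and $f(u(t))\to0$.
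\end{proof}

\begin{remark}
The Hessian of $\theta(\varphi)$ is $\varphi^{-\gamma}\nabla\varphi\nabla\varphi^\top-H(\varphi)\nabla^2\varphi$. Its second term slows down motion along a curved boundary, and is absent from \eqref{metric}. For $\gamma=1$ this term grows only like $\log(1/\varphi)$. Theorem~\ref{thm:curved} shows that no smooth term can replace it.
\end{remark}

\subsection{The classification}

The trajectories in Theorems~\ref{thm:exp} and~\ref{thm:curved} start near the boundary. To reach them from $\bar u$, we add blocks whose mean acts as a clock.

\begin{lemma}\label{lem:steer}
Let $g$ be smooth on $\Omega^N$ with $\nabla^2g\succeq\nu I$, where $0<\nu\le1$. Let $U(t)$, $t\in\RR$, be a smooth interior curve with $U(t)=\bar u$ for $t\le0$. Suppose that the defect $P$, given by $P_i(t)=-G(U_i)\dot U_i-\nabla_ig(U)$, vanishes for $t\ge1$. Let $Q\ge\sqrt N$ be a bound for $|\dot U|$, $|P|$, $|\dot P|$, $|\ddot P|$, $|\nabla g|$ and $\|\nabla^2g\|$.

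Then for $n=\lceil CQ^2/\nu\rceil$ there is a smooth strongly convex $f$ on $\Omega^{N+n}$, with $|\nabla f|,\|\nabla^2f\|\le C\sqrt n$, whose flow from $(\bar z,\dots,\bar z)$ satisfies $f-\min f\ge g(U(t))-\min g$ at all times $t\ge1$.
\end{lemma}

\begin{proof}
Fix an interior point $z'\ne\bar z$, and let $h(z)=\frac12|z-z'|^2$. Let $z(t)$ be the flow of $h$ for one block, started at $\bar z$. Since $h(z(t))$ has negative derivative, there is a smooth nonincreasing function $\kappa$ with $\kappa(h(z(t)))=t$ for $0\le t\le2$. For $v\in\Omega^n$ put $\bar v=\frac1n\sum_lv_l$ and $\tau=\kappa(h(\bar v))$, and define
\[
f(u,v)=g(u)+\sum_{l=1}^nh(v_l)+\Psi(u,\tau),\qquad \Psi(u,\tau)=P(\tau)^\top u-\int_1^\tau\dot P(s)^\top U(s)\,\rd s .
\]
We have $\nabla_u\Psi=P(\tau)$ and $\partial_\tau\Psi=\dot P(\tau)^\top(u-U(\tau))$, and $\Psi=0$ for $\tau\ge1$. It follows that $(U(t),z(t),\dots,z(t))$ is the trajectory of $f$. Along it, $f\ge g(U(t))$ for $t\ge1$. Taking all $v_l=z'$ shows that $\min f\le\min g$.

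Both $|\partial_\tau\Psi|$ and $|\partial_\tau^2\Psi|$ are at most $CQ^2$. In a direction $(\delta u,\delta v)$ we have $|\delta\bar v|^2\le|\delta v|^2/n$. So the second derivative of the term $\Psi$ is bounded in absolute value by
\[
CQ|\delta u||\delta\bar v|+CQ^2|\delta\bar v|^2\le\tfrac12\big(\nu|\delta u|^2+|\delta v|^2\big),
\]
by the choice of $n$. This gives strong convexity and the Hessian bound. Finally, $|\nabla f|\le2Q+C\sqrt n+CQ^2/\sqrt n\le C\sqrt n$.
\end{proof}

\begin{theorem}[Trichotomy]\label{thm:main}
Let $\Omega$ satisfy the standing assumptions, let $G$ be a metric of the form \eqref{metric}, and let $\bar z$ be any interior point.
\begin{itemize}
\item[\emph{(I)}] If $\Omega$ is a polytope and each $a_j$ is constant on $F_j$, then $T_N(\eps)\le C\frac N\eps\log\frac{2N}\eps$ for $0<\eps\le1$.
\item[\emph{(II)}] If $\Omega$ is a polytope and some $a_j$ is not constant on $F_j$, then the flow minimizes every smooth convex $f$, but $T_N(1)\ge\exp(N^c)$ for all large $N$.
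\item[\emph{(III)}] If $\Omega$ is not a polytope, then $T_N(1)=\infty$ for all large $N$.
\end{itemize}
Moreover, case \emph{(I)} occurs if and only if $G$ satisfies \eqref{close} throughout the interior of $\Omega$, for some constant $L$ and some convex $C^2$ function $\Phi$.
\end{theorem}

\begin{proof}
Part (I) is Proposition~\ref{prop:I}, and the convergence in (II) is Theorem~\ref{thm:conv}.

For the lower bound in (II), let $g$ be the quadratic of Theorem~\ref{thm:exp} and let $u(t)$ be its slow trajectory. We construct a curve $U$ for Lemma~\ref{lem:steer}. On $[0,\frac12]$, move all blocks along the segment $w=0$ from $\bar z$ to $u_i^0$, interpolating the depth $H(\xi)$ by a fixed smooth step function that is constant near both ends. Then $\dot\xi=-\xi^\gamma\dot H$, and
\[
G(U_i)\dot U_i=-\dot H\,\big(a_1\nabla\varphi_1+\xi^\gamma\widetilde G\,(\bar z-z^0)/\varphi_1(\bar z)\big).
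\]
Here $\widetilde G$ is $G$ without its first barrier term, and is smooth on the closed segment $[z^0,\bar z]$. Since $\frac{\rd}{\rd t}\xi^p=-p\,\xi^{p+\gamma-1}\dot H$, all the required time derivatives are at most $N^C$.

For $t\ge\frac12$ let $U(t)=u(\vartheta(t))$. The fixed smooth function $\vartheta$ vanishes near $\frac12$, and satisfies $0\le\dot\vartheta\le1$ with $\dot\vartheta=1$ for $t\ge1$. Then $P=(\dot\vartheta-1)\nabla g(U)$. As $g$ is quadratic and $M$ is Lipschitz, the required derivatives are again at most $N^C$.

Lemma~\ref{lem:steer} now gives an objective on $N+n\le N^C$ blocks whose gap $f-\min f$ is at least $0.4$ before time $q^{N-1}$. Add up $n'$ copies of it in separate variables, and divide the sum by $C\sqrt{nn'}$. The result is normalized, its flow is slower, and its gap is multiplied by $\sqrt{n'/n}/C$. With $n'$ a large constant multiple of $n$, the gap exceeds $1$. Hence $T_{N'}(1)\ge q^{N-1}$ for some $N'\le N^C$. The worst-case time is nondecreasing in the number of blocks, since $f$ may ignore some of them. This proves (II).

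For (III), let $g$ be the objective of Theorem~\ref{thm:curved}. Let $U$ be any smooth interior curve that equals $\bar u$ for $t\le0$ and follows a trapped trajectory for $t\ge1$. Lemma~\ref{lem:steer} gives an objective whose gap never falls below $-\min g>0$. We normalize it as before.

In case (I), condition \eqref{close} is \eqref{closeI} with $N=1$. Conversely, suppose that $G$ satisfies \eqref{close}. Then $\nabla^2\Phi\preceq CG$. For $z\in\Omega$ and $v=(1-s)z+s\bar z$, concavity gives $\varphi_j\ge s\varphi_j(\bar z)$ on the segment $[\bar z,v]$. Hence $D_\Phi(v,\bar z)\le Cs^{-2}$, with $C$ now depending also on $L$. Apply Theorem~\ref{thm:close} to $\sum_i\Phi(u_i)$ with $s=c\eps/\sqrt N$. It bounds $T_N(\eps)$ by a polynomial in $N/\eps$, which excludes (II) and (III).
\end{proof}

\section{Convergence of the discrete method (\ref{euler})}\label{sec:disc}

In this section $\Omega$ is a polytope. For case (I) we allow the more general iteration
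\begin{equation}\label{euler2}
u^{k+1}=u^k-\eta\,\mathsf G_k^{-1}\nabla f(u^k),\qquad \mathsf G_k=\diag(G(u_i^k))+B_k,
\end{equation}
where the $B_k$ are any symmetric matrices with $\|B_k\|\le L$ and $\mathsf G_k\succeq\mu I$. They may couple all blocks, as $\nabla^2f(u^k)$ or a bounded quasi-Newton approximation would. The global theorems for variable metrics in \cite{WY} require either a Lipschitz Hessian of the mirror map or secant matrices with $\|B_{k+1}B_k^{-1}-I\|=O(\eta)$, and their bounds contain remainder terms proportional to $\eta$. The next result has no such conditions or terms.

\begin{theorem}[Global convergence for the variable metric method]\label{thm:euler}
Assume case \emph{(I)}. There are $\eta_0>0$ and $C$, depending also on $L$ but not on $N$, with the following property. For every normalized smooth convex $f$ and $0<\eta\le\eta_0$, the iterates \eqref{euler2} from $u^0=\bar u$ stay in the interior. For $0<\eps\le1$ they satisfy $f(u^K)-\min f\le\eps$ whenever
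\[
K\ge\frac{CN}{\eta\eps}\log\frac{2N}\eps .
\]
\end{theorem}

\begin{proof}
Let $\varphi(u)$ be the vector of all $Nm$ constraints and let $J$ be its constant Jacobian. At $u=u^k$ put $S=\diag(\varphi_j(u_i)^\gamma/a_j(u_i))$. Then $\mathsf G_k=\widetilde B+J^\top S^{-1}J$ with $\|\widetilde B\|\le C$. Set
\[
p=-\mathsf G_k^{-1}\nabla f(u),\qquad \lambda=-S^{-1}Jp,\qquad\|p\|_k^2=p^\top\mathsf G_kp .
\]
Note that $|p|+|S^{-1/2}Jp|\le C\|p\|_k$. We first show that, for every vector $\hat\lambda$,
\begin{equation}\label{mult}
|\lambda-\hat\lambda|\le C\varrho,\qquad\text{where }\varrho=|\nabla f(u)-J^\top\hat\lambda|+|S^{1/2}\hat\lambda| .
\end{equation}
Indeed, $\|p\|_k^2=-(\nabla f-J^\top\hat\lambda)^\top p-\hat\lambda^\top Jp\le C\varrho\|p\|_k$, so $\|p\|_k\le C\varrho$. Choose $\delta_0>0$ so that, at each point of $\Omega$, the constraints with $\varphi_j<\delta_0$ have independent gradients. The part of $\lambda-\hat\lambda$ belonging to the other constraints has norm at most $C(|p|+|S^{1/2}\hat\lambda|)$. The remaining part is then bounded, block by block, from the identity $J^\top(\lambda-\hat\lambda)=\widetilde Bp+\nabla f-J^\top\hat\lambda$. This proves \eqref{mult}.

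With $\hat\lambda=0$ we get $|\lambda|+\|p\|_k\le C$. Since $\varphi(u^{k+1})=\varphi(u)-\eta S\lambda$ and $\gamma\ge1$, each constraint changes by a factor in $[\frac12,\frac32]$ if $\eta_0$ is small. So the iterates stay in the interior. Let $e_k=f(u^k)-\min f$. If $\eta_0\le\mu$, then also
\begin{equation}\label{descent}
e_k-e_{k+1}\ge\tfrac\eta2\|p\|_k^2 .
\end{equation}

Let $u^*$ be a minimizer and $\lambda^*\ge0$ its multiplier. Thus $\nabla f(u^*)=J^\top\lambda^*$, $\varphi(u^*)^\top\lambda^*=0$ and $|\lambda^*|\le C$. Put $g_k=\nabla f(u)^\top(u-u^*)\ge e_k$. We have
\[
|S^{1/2}\lambda^*|^2\le C\varphi(u)^\top\lambda^*=C\,\nabla f(u^*)^\top(u-u^*).
\]
Adding this to \eqref{coco} and using \eqref{mult} gives
\begin{equation}\label{mult2}
|\lambda-\lambda^*|^2\le Cg_k .
\end{equation}

Take $\Phi$, $s$ and $v$ as in Proposition~\ref{prop:I}, and let $V_k=D_\Phi(v,u^k)$. Then
\[
V_{k+1}-V_k=D_\Phi(u,u^{k+1})+\big(\nabla\Phi(u^{k+1})-\nabla\Phi(u)\big)^\top(u-v).
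\]
The first term is at most $C\eta^2\|p\|_k^2$. As $\theta'$ is concave, the increment of $\theta'(\varphi_j(u_i))$ equals its linearization minus a number in $[0,C\eta^2\lambda_{ij}^2]$. So the second term is at most
\[
\eta\,(\nabla^2\Phi(u)p)^\top(u-v)+C\eta^2\sum_{i,j}\lambda_{ij}^2\,\varphi_j(v_i).
\]
Here $\varphi_j(v_i)\le\varphi_j(u_i^*)+Cs$, and $\lambda_{ij}^*=0$ whenever $\varphi_j(u_i^*)>0$. By \eqref{mult2}, the sum is at most $C(g_k+s)$. The computation \eqref{closeI} applies equally to $\mathsf G_k$, and gives
\[
(\nabla^2\Phi(u)p)^\top(u-v)\le-g_k+C\sqrt N\,(s+\|p\|_k).
\]

Suppose that $e_K>\eps$. Choose $\eta_0$ and the constant in $s=c\eps/\sqrt N$ small. For $k<K$, the estimates above, Young's inequality and \eqref{descent} yield
\[
V_{k+1}-V_k\le-\frac\eta2e_k+C\eta\sqrt N\|p\|_k\le-\frac\eta4e_k+CN\,\frac{e_k-e_{k+1}}{e_k}\le-\frac{\eta\eps}4+CN\log\frac{e_k}{e_{k+1}} .
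\]
Sum over $k$, and use \eqref{D0} and $e_0\le C\sqrt N$. This gives $\eta\eps K\le CN\log(2N/\eps)$.
\end{proof}

\begin{theorem}[Exponentially many iterations]\label{thm:eulerexp}
In case \emph{(II)}, let $N$ be large and let $f$, $u^0$ and $q$ be as in Theorem~\ref{thm:exp}. For every $0<\eta\le cN^{-7}$, the iterates \eqref{euler} stay in the interior and satisfy $f(u^k)\ge0.4$ whenever $\eta k<q^{N-1}$.
\end{theorem}

\begin{proof}
We have $|\lambda_{ij}|\le CN^7$ and $\|\nabla^2f\|\le CN^6$. As in the previous proof, the iterates stay in the interior and \eqref{descent} holds. Put $u(t)=u^{\lfloor t/\eta\rfloor}$. Then $f(u(t))$ is nonincreasing, and the time integral of $\sum_i\nabla_if^\top M(u_i)\nabla_if$ is at most $2f(u^0)$. Since $H$ is convex,
\[
H(\xi_i^{k+1})-H(\xi_i^k)\ge\eta\,\lambda_{i1}/a_1(u_i^k).
\]
The times $t_k$ are multiples of $\eta$, so this inequality replaces \eqref{depth} in the derivation of \eqref{book}. The rest of the proof of Theorem~\ref{thm:exp} uses only \eqref{book}, the monotonicity of $f$ and pointwise estimates. It applies without change.
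\end{proof}

For comparison, run mirror descent on the same quadratic from the same point, with the mirror map $\Phi$ of Theorem~\ref{thm:exp}. Since $CN^6\Phi-f$ is convex, the stepsize $1/(CN^6)$ gives $f(u^K)\le CN^6D_\Phi(u^*,u^0)/K$ \cite{BBT}. Polynomially many iterations are therefore enough.

\section{Applications}\label{sec:app}

\subsection{Exchange dynamics for mixtures}

Let $\Omega$ be the simplex of volume fractions of $m\ge3$ species, regarded as a subset of its affine hull. Suppose that species $j$ and $l$ are exchanged within each cell with the degenerate mobility $k_{jl}z_jz_l$, where $k_{jl}=k_{lj}>0$:
\begin{equation}\label{exchange}
\dot u_{ij}=\sum_{l\ne j}k_{jl}\,u_{ij}u_{il}\Big(\frac{\partial f}{\partial u_{il}}-\frac{\partial f}{\partial u_{ij}}\Big).
\end{equation}
For equal rates this is the replicator equation, which is the entropic mirror flow. For any rates it preserves positivity and mass, and decreases $f$.

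\begin{proposition}
If all rates $k_{jl}$, $j\ne l$, are equal, then \eqref{exchange} belongs to case \emph{(I)}. Otherwise it belongs to case \emph{(II)}, and $T_N(1)\ge\exp(N^c)$ for large $N$.
\end{proposition}

\begin{proof}
Put $k_{jj}=1$, $\mathsf K=(k_{jl})$ and $W=\diag(\mathsf Kz)-\diag(z)\mathsf K$. The mobility in \eqref{exchange} is $M=W\diag(z)$, and $g^\top Mg=\sum_{j<l}k_{jl}z_jz_l(g_j-g_l)^2$.

The matrix $W$ maps $\{\sum_jy_j=0\}$ into itself, and is invertible there for every $z\in\Omega$. Indeed, $Wy=0$ forces $y_j=0$ where $z_j=0$. So $y=\diag(z)g$ with $g^\top Mg=0$. Then $g$ is constant on the support of $z$, and $y=0$.

For a tangent vector $v$ at an interior point, let $y=W^{-1}v$ and $a_j=1/(\mathsf Kz)_j$. The equation $Mg=v$ is solved by $g_j=y_j/z_j=a_jv_j/z_j+a_j(\mathsf Ky)_j$. Thus $G=M^{-1}$ has the form \eqref{metric}, with $\gamma=1$ and $\varphi_j=z_j$. The form $B=\diag(a)\mathsf KW^{-1}$ is smooth, and it is symmetric on the tangent space as a difference of symmetric forms. Also $G\succeq\mu I$, since $M$ is bounded.

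On the facet $z_j=0$ we have $1/a_j=\sum_{l\neq j}k_{jl}z_l$. This is constant exactly when $k_{jl}$ does not depend on $l\ne j$. By symmetry, that happens for every $j$ exactly when all rates are equal.
\end{proof}

\subsection{Squared slack variables}

A classical way to remove inequality constraints is to write $\varphi_j(z)=y_j^2$; see \cite{DW}. These equations define a smooth manifold $\mathcal M\subset\RR^{d+m}$, and one can run the Riemannian gradient flow of $f$ on $\mathcal M^N$. Where all $y_j\ne0$, the induced metric in the coordinates $z$ is
\[
G(z)=I+\sum_j\frac{\nabla\varphi_j\nabla\varphi_j^\top}{4\varphi_j}.
\]
This is \eqref{metric} with $\gamma=1$ and constant weights. Under the standing assumptions, Theorem~\ref{thm:main} gives a complete answer for flows started with nonzero slacks: they minimize every smooth convex $f$, for every $N$, if and only if $\Omega$ is a polytope.

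For the unit disc with $\varphi=1-|z|^2$, the manifold $\mathcal M$ is the round sphere. So on a product of sufficiently many spheres, the gradient flow of a smooth strongly convex function of the horizontal coordinates can miss the minimum from an open set of starting points.

\section{Conclusion}\label{sec:end}

We have classified the metrics \eqref{metric} by the worst-case behavior of their gradient flows on convex problems over $\Omega^N$. The result supports the way mirror maps are designed in \cite{WY}, and shows which part of that design is forced. Bounded second order information can be chosen freely, and changed at every step, at the cost of at most a logarithm. The barrier part must agree to leading order with a true Hessian. Otherwise the worst-case time is at least $\exp(N^c)$ on a polytope, and convergence fails on any other set.

Several questions remain. We have no upper bound for $T_N$ in case (II). The failure in case (III) is proved only for the flow, and with an objective that is smooth but not analytic. Finally, the classification does not cover metrics that also blow up in directions tangent to the boundary; for those, Theorem~\ref{thm:close} gives only a sufficient condition.

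\end{document}
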